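\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rot}{\operatorname{rot}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}

\title{Contact quasi-isometries of solvable, nonnilpotent regular three-dimensional Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
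\maketitle

\begin{abstract}
In this paper, we determine which quasi-isometries of a solvable, nonnilpotent, regular three-dimensional Lie group lie at bounded distance from a diffeomorphism preserving its left-invariant contact structure. The answer depends on the equilibria of the perturbed pendulum that drives the sub-Riemannian geodesics. If the pendulum has no focus, orientation is the only obstruction. If it has a focus, the group is quasi-isometric to hyperbolic space and exactly two more conditions appear: the boundary map must fix a distinguished point, and its rotation must be proportional to its logarithmic stretching up to a bounded error. We also prove that two regular sub-Riemannian groups are related by a bi-Lipschitz, or merely quasiconformal, diffeomorphism only if they are isomorphic.
\end{abstract}

\section{Introduction}

Left-invariant sub-Riemannian structures on three-dimensional Lie groups are classified up to local isometry \cite{AB}. Less is known about their global classification under maps of bounded distortion. For Riemannian metrics the quasi-isometric classification is complete, by work of Pansu, Xie, Eskin--Fisher--Whyte and others assembled in \cite{FL}. On the sub-Riemannian side, the Heisenberg group was separated quasiconformally from the roto-translation group in \cite{FKL}. Quasiconformal maps between large classes of Lie groups were shown in \cite{FLNOP} to be quasi-isometries, and cohomological obstructions were developed in \cite{PT}. The invariants in these works reflect the large-scale geometry of the space.

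Da Silva, Quispe Tusco, Grama and Novaes \cite{DQGN} recently studied the regular groups $G(\theta)=\R\times_\rho\R^2$, where $\rho_z=e^{z\theta}$ and $\det\theta\cdot\tr\theta\neq0$. They showed that the contact structure of such a group is essentially unique, and they analyzed the perturbed pendulum
\begin{equation}\label{pendulum}
\ddot\varphi=-\tfrac{\det\theta}{2}\sin 2\varphi+\tr\theta\,\dot\varphi\cos\varphi
\end{equation}
that governs its geodesics. The equilibrium $\varphi=0$ is a saddle, a node or a focus. A focus occurs for the groups $G_\gamma$, $\gamma>0$, for which $\theta$ has eigenvalues $\gamma\pm i$. Large-scale geometry does not detect $\gamma$, since every $G_\gamma$ has a left-invariant metric of constant negative curvature. Neither does contact topology, since all the $G_\gamma$ are the same contact manifold.

The aim of this work is to find out what the two structures detect together. We ask which quasi-isometries between regular groups can be moved a bounded distance so as to preserve the contact structure, and we give a complete answer (Theorems \ref{realization} and \ref{classification}). For a saddle or a node, every orientation-preserving quasi-isometry can. For a focus, a quasi-isometry $G_\gamma\to G_{\gamma'}$ can if and only if $\gamma=\gamma'$ and its boundary map $h$ on $\C\cup\{\infty\}$ preserves orientation, fixes $\infty$ and satisfies
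\begin{equation}\label{introbalanced}
\sup_{a\neq b}\left|\,\log\left|\frac{h(a)-h(b)}{a-b}\right|-\gamma\arg\frac{h(a)-h(b)}{a-b}\,\right|<\infty .
\end{equation}
Whenever a contactomorphism exists, it can be chosen bi-Lipschitz. It follows that $(\tr\theta)^2/\det\theta$ is a complete invariant of regular groups under quasiconformal diffeomorphisms. Earlier results \cite{FL,FLNOP} give this last statement except within the family $G_\gamma$. Smoothness is essential to our proofs, and we claim nothing about nonsmooth homeomorphisms.

The obstructions come from Legendrian knots pushed towards the sphere at infinity. The closest antecedents known to us concern closed manifolds. Kanda \cite{Ka} and Giroux \cite{Gi} showed that the number of turns of the contact planes distinguishes contact structures on the $3$-torus, and Giroux and Massot \cite{GM} showed that shifting by a full turn can be nontrivial up to contact isotopy. The existence results are contact versions of the Tukia--V\"ais\"al\"a extension theorem \cite{TV} (see also \cite{Lu}). The joint treatment of rotation and stretching through a complex logarithm is taken from \cite{AIPS}.

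Section 2 collects what we need about the groups, their quasi-isometries and planar quasiconformal maps. In Section 3 we prove a parity property of Legendrian unknots and derive the necessary conditions from it. In Section 4 we construct the contactomorphisms and obtain the main theorems.

\section{Preliminaries}

This section fixes the notation and recalls the known results to be used. Diffeomorphisms are of class $C^\infty$, and $C$ denotes constants that may change from line to line.

\subsection{Regular groups and their contact structures}

For a real $2\times2$ matrix $\theta$, let $\rho_z=e^{z\theta}$ and let $G(\theta)$ be $\R\times\R^2$ with the product
$$(z_1,w_1)(z_2,w_2)=(z_1+z_2,\,w_1+\rho_{z_1}w_2).$$
We write $w=(x,y)$ and call $z$ the {\bf level} of $(z,w)$. The group is {\bf regular} if $\det\theta\cdot\tr\theta\neq0$. We always assume that $\theta$ is not scalar, since otherwise there is no left-invariant contact structure. If $\eta\neq0$ is not an eigenvector of $\theta$, the fields $X_1=(1,0)$ and $X_2=(0,\rho_z\eta)$ span the contact distribution
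$$\Delta=\ker\alpha,\qquad \alpha=\det(\eta\mid\rho_{-z}\,dw).$$
Declaring them orthonormal defines the sub-Riemannian distance. Any two left-invariant contact distributions differ by an automorphism \cite[Lemma 2.3]{DQGN}, so these choices do not affect our statements. We also use the left-invariant Riemannian metric $dz^2+|\rho_{-z}dw|^2$. The identity is a quasi-isometry between the two distances.

Conjugating $\theta$, or multiplying it by a nonzero number, gives an isomorphic group. This leaves the following list:
\begin{itemize}
\item[(S)] $\theta=\operatorname{diag}(1,\nu)$ with $\nu<-1$, and $\eta=(1,1)$;
\item[(N)] $\theta=\operatorname{diag}(1,\nu)$ with $\nu>1$, and $\eta=(1,1)$;
\item[(J)] $\theta=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and $\eta=(0,1)$;
\item[(F)] $\theta=\left(\begin{smallmatrix}\gamma&-1\\1&\gamma\end{smallmatrix}\right)$ with $\gamma>0$, and $\eta=(1,0)$. This is the group $G_\gamma$.
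\end{itemize}
The number $(\tr\theta)^2/\det\theta$ takes each nonzero real value exactly once on the list. The linearization of (\ref{pendulum}) at $\varphi=0$ has the same eigenvalues as $\theta$, so the four types correspond to a saddle, a node, a degenerate node and a focus.

\begin{definition}
A {\bf contactomorphism} $\Phi:G(\theta)\to G(\theta')$ is a diffeomorphism carrying one contact distribution to the other. It is a {\bf contact quasi-isometry} if it is also a quasi-isometry, and a {\bf quasiconformal diffeomorphism} if the ratio of the singular values of $d\Phi|_\Delta$ is bounded.
\end{definition}

A diffeomorphism that is bi-Lipschitz for the sub-Riemannian distances preserves horizontal curves, and so it is quasiconformal. The next lemma is a special case of results in \cite{FLNOP}. We include the capacity argument, which follows \cite{HK}.

\begin{lemma}\label{qcqi}
A quasiconformal diffeomorphism $\Phi$ between regular groups is a quasi-isometry.
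\end{lemma}

\begin{proof}
We integrate against the left Haar measure $e^{-z\tr\theta}dz\,dw$ and write $\nabla f=(X_1f,X_2f)$. For $f\in C_c^\infty$ we have $\tr\theta\int f^4=4\int f^3X_1f$, and hence $\int f^4\le C\int|\nabla f|^4$.

Let $f\geq1$ on a compact connected set $E$. Balls of radius $r\le1$ have measure comparable to $r^4$ and satisfy the Poincar\'e inequality \cite{Je}. For $g\in E$, comparing the means of $f$ on the balls $B_j=B(g,2^{-j})$ gives
$$1\le C\|f\|_{L^4(B_0)}+C\sum_{j\geq0}\|\nabla f\|_{L^4(B_j)}.$$
Thus $2^{-j}\le C\int_{B_j}(f^4+|\nabla f|^4)$ for some $j$. The $5r$-covering lemma and the connectedness of $E$ yield $\operatorname{diam}E\le C\int|\nabla f|^4$.

The Jacobian of $\Phi$ is a constant multiple of $(\det d\Phi|_\Delta)^2$, so composition with $\Phi^{\pm1}$ changes $\int|\nabla f|^4$ by a bounded factor. Using left translates of one bump function, we see that $\Phi^{\pm1}$ send unit balls to sets of bounded diameter. Both groups are length spaces, and the result follows.
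\end{proof}

\subsection{Quasi-isometries of $G(\theta)$}

The first assertion below is contained in \cite[Theorem 1.2]{FL}. The three cases of the second are due to \cite{EFW}, \cite{SX} and \cite{Xie}, respectively.

\begin{theorem}\label{known}
Two different groups of the list are quasi-isometric if and only if both have type (F). In the other types, every quasi-isometry of $G(\theta)$ is at bounded distance from a map $(z,w)\mapsto(z,h(w))$, where:
\begin{itemize}
\item[(S)] $h(x,y)=(f(x),g(y))$, with $f$ and $g$ bi-Lipschitz;
\item[(N)] $h(x,y)=(f(x,y),g(y))$, with $g$ and the maps $f(\cdot,y)$ uniformly bi-Lipschitz, and $|f(x,y)-f(x,y')|\le C|y-y'|^{1/\nu}$;
\item[(J)] $h(x,y)=(cx+f(y),cy+c')$, with $c\neq0$ and $f$ Lipschitz.
\end{itemize}
\end{theorem}

In these types we call $h$ the {\bf boundary map}. In type (F) we identify $\R^2$ with $\C$, so that $\rho_z=e^{(\gamma+i)z}$. For every $\gamma$, the underlying contact manifold is
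$$M=\R\times\C,\qquad \Delta=\ker\alpha_0,\qquad \alpha_0=\Im(e^{-iz}dw)=\cos z\,dy-\sin z\,dx .$$
The Riemannian metric is $dz^2+e^{-2\gamma z}|dw|^2$. The height $e^{\gamma z}/\gamma$ identifies it with the upper half-space of curvature $-\gamma^2$, whose boundary is $\C\cup\{\infty\}$. A quasi-isometry $G_\gamma\to G_{\gamma'}$ extends at infinity to a quasiconformal homeomorphism $h$ of this sphere, again called its boundary map. Every such $h$ occurs, and it determines the quasi-isometry up to bounded distance \cite{DK}.

We use the following properties of an orientation-preserving $K$-quasiconformal homeomorphism $h$ of $\C$ (see \cite[Chapters 3, 5 and 12]{AIM}). The constants depend only on $K$.
\begin{itemize}
\item[(Q1)] If $|a-b|=t|a-c|$, then $|h(a)-h(b)|\le C\max(t^K,t^{1/K})\,|h(a)-h(c)|$. A $K$-quasiconformal map of a disc into $\C$ is likewise uniformly quasisymmetric on the concentric disc of half the radius.
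\item[(Q2)] The map $h$ is in $W^{1,2}_{\rm loc}$, and almost everywhere it is differentiable with $0<|Dh|^2\le K\det Dh$.
\item[(Q3)] Suppose that $h$ fixes $0$ and a point $b$ with $|b|=1$, and has Beltrami coefficient $\mu$. The maps $f_\lambda$ with coefficient $\lambda\mu$ that fix $0$ and $b$ are uniformly quasiconformal and holomorphic in $\lambda$ near a disc $|\lambda|\le R$, with $R>1$. The Schwarz lemma for $\C\setminus\{0,b\}$ gives
$$|\partial_tf_t|\le C(1+|f_t|)\log(2+|f_t|),\qquad 0\le t\le1.$$
\end{itemize}

\begin{lemma}\label{centre}
Let $\Phi=(Z,W):G_\gamma\to G_{\gamma'}$ be a quasi-isometry with boundary map $h$. There is a constant $C$ such that, whenever $r=e^{\gamma z}$ and $h\neq\infty$ on the disc $B(w,4r)$,
$$\bigl|\gamma'Z(z,w)-\log|h(w+r)-h(w)|\bigr|\le C,\qquad |W(z,w)-h(w)|\le C|h(w+r)-h(w)|.$$
\end{lemma}

\begin{proof}
The point $(z,w)$ is at bounded distance from the three sides of the ideal triangle with vertices $w-r$, $w$, $w+r$. By the Morse lemma, the same holds for $\Phi(z,w)$ and the triangle spanned by the images of these vertices. By (Q1), the mutual distances of the images are comparable to $\delta=|h(w+r)-h(w)|$. Hence $\Phi(z,w)$ is at bounded distance from $((\log\delta)/\gamma',h(w))$, which gives both estimates.
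\end{proof}

\subsection{Rotation of planar homeomorphisms}

Let $h$ be an orientation-preserving homeomorphism of $\C$. When $b$ turns once around $a$, so does $h(b)$ around $h(a)$. Hence there is a continuous function
$$Q_h(a,b)=\log\frac{h(a)-h(b)}{a-b},\qquad a\neq b,$$
unique up to a constant in $2\pi i\Z$. It is symmetric, because $Q_h(a,b)-Q_h(b,a)$ is both constant and antisymmetric. For a composition we use the branch $Q_{k\circ h}(a,b)=Q_k(h(a),h(b))+Q_h(a,b)$.

We say that $a$ is {\bf nondegenerate} if $h$ is differentiable at $a$ with positive Jacobian. At such a point, put
$$\hat h(z,a)=\Bigl(z+\lim_{t\downarrow0}\Im Q_h(a,a+te^{iz}),\ h(a)\Bigr),\qquad \rot_h(a)=\lim_{t\downarrow0}\Im Q_h(a,a+t).$$
The level of $\hat h(z,a)$ is a continuous argument of $Dh(a)e^{iz}$. It increases with $z$ and commutes with $z\mapsto z+\pi$. Together with the chain rule, this gives
\begin{equation}\label{rot}
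\bigl|\mbox{level of }\hat h(z,a)-z-\rot_h(a)\bigr|\le\pi,\qquad
\bigl|\rot_{k\circ h}(a)-\rot_k(h(a))-\rot_h(a)\bigr|\le\pi .
\end{equation}
If $h$ is a diffeomorphism, then $\hat h$ is a contactomorphism of $M$, the {\bf prolongation} of $h$.

\begin{definition}
The map $h$ is {\bf $\gamma$-balanced} if $\Re Q_h-\gamma\Im Q_h$ is bounded.
\end{definition}

This is the precise meaning of (\ref{introbalanced}). The following lemma, proved by the method of \cite{AIPS}, shows that it can be tested infinitesimally.

\begin{lemma}\label{infinitesimal}
If $h$ is $K$-quasiconformal and $a\neq b$, there is a nondegenerate point $v$ such that
$$\bigl|\log|\partial_xh(v)|+i\rot_h(v)-Q_h(a,b)\bigr|\le C(K).$$
\end{lemma}

\begin{proof}
We may precompose with a translation and a positive dilation, and postcompose with a complex affine map. So assume that $a=0$, $|b|=1$, $h$ fixes both points, and $Q_h(0,b)=0$. Take $f_\lambda$ as in (Q3), with $Q_{f_\lambda}(0,b)=0$. The function $q(\lambda)=Q_{f_\lambda}(v,v+t)$ is holomorphic and $q(0)=0$. The Schwarz integral formula on $|\lambda|=R$ gives
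$$|q(1)|\le C\oint|\Re q|\,|d\lambda|=2C\oint(\Re q)^+|d\lambda|\le C\oint\frac{|f_\lambda(v+t)-f_\lambda(v)|^2}{t^2}\,|d\lambda| .$$
For $0<t<1$, the integral of the last integrand over $|v|<1$ is at most $\int_{|v|<2}|Df_\lambda|^2$, which is bounded by (Q1) and (Q2). Hence $\int_{|v|<1}|Q_h(v,v+t)|\,dv\le C$. Let $t\to0$ and apply Fatou's lemma.
\end{proof}

\section{Legendrian unknots and the sphere at infinity}

In this section we obtain the necessary conditions in type (F). The first two subsections concern only the contact manifold $M$.

\subsection{A parity property of standard unknots}

\begin{definition}
A {\bf standard unknot} is a Legendrian knot in $M$ that bounds an embedded disc and has Thurston--Bennequin number $-1$.
\end{definition}

A contact embedding of a neighborhood of the disc sends a standard unknot to a standard unknot. The functions
$$u=y\cos z-x\sin z,\qquad p=-x\cos z-y\sin z$$
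satisfy $\alpha_0=du-p\,dz$, and so they identify $M$ with the jet space $J^1\R$.

By Eliashberg and Fraser \cite{EF}, all standard unknots are Legendrian isotopic. The one with the usual two-cusp front has a generating family that is linear at infinity, and the existence of such a family persists under Legendrian isotopy (\cite{Ch,JT}; see also \cite[Section 3]{BST}). Thus, for every standard unknot $L$, there is a smooth function $F(z,\xi)$ on $\R\times\R^n$ such that:
\begin{itemize}
\item outside a compact set, $F$ equals a nonzero linear function of $\xi$;
\item zero is a regular value of $\nabla_\xi F$;
\item the formulas $u=F$, $p=\partial_zF$ define a diffeomorphism of $\Sigma=\{\nabla_\xi F=0\}$ onto $L$.
\end{itemize}
The next lemma is close in spirit to the restrictions on satellites of stabilized knots in \cite{NR}.

\begin{lemma}\label{parity}
Let $L$ be a standard unknot and $j\in\Z$. If the projection of $L$ to the $(y,z)$-plane misses the segment $\{0\}\times[j\pi,(j+1)\pi]$, then its winding number around this segment is even.
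\end{lemma}

\begin{proof}
Fix $R>\max_L|x|$. Choose $\epsilon>0$ so small that $|y|\cot\epsilon>2R$ on the part of $L$ with $j\pi\le z\le(j+1)\pi$, and so that $z_-=j\pi+\epsilon$ is a regular value of $z|_L$. Put $z_0=j\pi+\pi/2$ and $z_+=(j+1)\pi-\epsilon$. On $[z_-,z_+]\times\R^n$ consider $P=F/\sin z$. Identifying $\Sigma$ with $L$, we have
\begin{equation}\label{P}
P=y\cot z-x,\qquad \partial_zP=-\frac{y}{\sin^2z}\qquad\mbox{on }\Sigma .
\end{equation}
For an interval or a point $I$, let $S_I=\{z\in I,\ P\le-R\}$. The field $\nabla_\xi P$ is bounded, and it is bounded away from zero outside a compact set. The deformation arguments of Morse theory therefore apply.

First, $S_{[z_-,z_+]}$ is contractible. Indeed, consider a point of $\Sigma$ with $P\geq-R$. There $\partial_zP\neq0$. If $z=z_-$, then (\ref{P}) forces $y>0$, so $\partial_zP<0$. If $z=z_+$, it forces $y<0$, so $\partial_zP>0$. In every case one of the vectors $\pm\partial_z$ decreases $P$ without pointing out of the domain. Patching these vectors with $-\nabla_\xi P$, we obtain a bounded field, nowhere outward, along which the derivative of $P$ is at most $-1$ on $\{P\geq-R\}$. Its flow retracts $[z_-,z_+]\times\R^n$ onto $S_{[z_-,z_+]}$.

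Second, by (\ref{P}), $P(z,\cdot)$ has no critical value in $(-\infty,-R]$ when $z$ is near $z_0$. Hence $S_{z_0}$ retracts onto a half-space and has a product neighborhood in $S_{[z_-,z_+]}$. The Mayer--Vietoris sequence shows that $S_{[z_-,z_0]}$ is acyclic.

Third, at a point of $\Sigma$ with $z\le z_0$ and $P=-R$ we have $y<0$, and so $\partial_zP>0$. For $c$ large, the field $-\partial_z-c\nabla_\xi P$ therefore decreases $P$ at every point of $\{P=-R,\ z\le z_0\}$. Its flow retracts $S_{[z_-,z_0]}$ onto $S_{z_-}$, which is consequently acyclic.

Finally, $P(z_-,\cdot)$ is a Morse function. Up to homotopy, $S_{z_-}$ is a half-space with one cell attached for each critical point of value less than $-R$. Its Euler characteristic is $1$, so the number of these points is even. By (\ref{P}) they are the points of $L$ with $z=z_-$ and $y<0$. Thus the projection of $L$ crosses a ray issuing from the segment transversally, an even number of times.
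\end{proof}

\subsection{Contact extensions of planar homeomorphisms}

Let $h$ be an orientation-preserving homeomorphism of $\C$. A {\bf contact extension} of $h$ is a contact embedding $\Phi=(Z,W)$ of a set $\{z<\beta(w)\}$ into $M$, with $\beta$ continuous, such that $W(z,\cdot)\to h$ locally uniformly as $z\to-\infty$. In this subsection $\gamma$, $\kappa$ and $C_0$ are fixed positive numbers.

\begin{definition}
A nondegenerate point $a$ of $h$ has {\bf offset} $c_a\in\R$ if, as $(z,w)\to(-\infty,a)$,
\begin{itemize}
\item[(O1)] $W(z,w)=h(w)+O(e^{\gamma z})+o(|w-a|)$;
\item[(O2)] $\limsup|Z(z,w)-\kappa z-c_a|\le C_0$ along every sequence with $w-a=O(e^{\gamma z})$.
\end{itemize}
\end{definition}

For a prolongation one can take $\kappa=1$ and $c_a=\rot_h(a)$. The following result shows that every contact extension behaves in this way, up to a bounded error.

\begin{proposition}\label{levels}
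If two distinct points $a,b$ have offsets $c_a,c_b$, then $\kappa=1$ and
$$\bigl|(c_a-\rot_h(a))-(c_b-\rot_h(b))\bigr|\le2C_0+12\pi .$$
\end{proposition}

\begin{proof}
The curve $L_0$ given by
$$w=\cos t+i\sin^3t,\qquad z=-\arctan(3\sin t\cos t)$$
is the usual two-cusp unknot for the form $dy-\tan z\,dx$ on $\{|z|<\pi/2\}$, so it is a standard unknot. Its projection $E\subset\C$ is a Jordan curve with horizontal tangents at $\pm i$, and $L_0$ has level $0$ over these two points. Let $\phi$ be any orientation-preserving diffeomorphism of $\C$ with $\phi(-i)=a$ and $\phi(i)=b$.

\medskip
{\it Step 1: straightening the target.} Let $\Gamma=h(\phi(E))$. Take short segments centered at $h(a)$ and $h(b)$, with directions $D(h\circ\phi)(\mp i)\,i$. The inverse of $h\circ\phi$ is differentiable at the centers, so the preimages of the segments cross $E$ with vertical tangent. Each segment thus has one half inside $\Gamma$ and the other outside. Join the inner halves by an arc inside $\Gamma$, and the outer halves by an arc outside $\Gamma$ through $\infty$, so as to form a smooth Jordan curve in the sphere. By the smooth Schoenflies theorem, an orientation-preserving diffeomorphism $\psi$ of $\C$ maps the finite part of this curve onto $\R$.

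Put $k=\psi\circ h\circ\phi$. On $E$, the function $\Im k$ vanishes only at $\pm i$, and there it has nonzero derivative along $E$. In particular, $\Im k(1)$ and $\Im k(-1)$ have opposite signs.

Let $v$ run along the right half of $E$ from $-i$ to $i$. Each of $v+i$ and $k(v)-k(-i)$ stays in a closed half-plane, so $|\rot_k(-i)-\Im Q_k(-i,i)|\le2\pi$. The same holds with $i$ and $-i$ exchanged. Hence
\begin{equation}\label{rotk}
|\rot_k(-i)-\rot_k(i)|\le4\pi .
\end{equation}

{\it Step 2: pushing the unknot to infinity.} Translate $\hat\phi(L_0)$ by $-2\pi m$ in the $z$-direction and apply $\hat\psi\circ\Phi$. For large integers $m$ the translated spanning disc lies in the domain of $\Phi$, so the result is a standard unknot $L_m$. We parametrize it as $(z_m(v),w_m(v))$ with $v\in E$. Then $w_m\to k$ uniformly on $E$.

Let $v_m$ be any sequence in the lower half of $E$ with $\Im w_m(v_m)=0$. Then $v_m\to-i$, and (O1) gives
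$$0=\Im k(v_m)+O(e^{-2\pi\gamma m})+o(|v_m+i|).$$
Since $\Im k$ has nonzero derivative along $E$ at $-i$, we get $v_m+i=O(e^{-2\pi\gamma m})$. So (O2) applies, and together with (\ref{rot}) it yields
$$\limsup_{m\to\infty}|z_m(v_m)+2\pi\kappa m-z_a|\le C_0+\pi,\qquad z_a:=\kappa\rot_\phi(-i)+c_a+\rot_\psi(h(a)).$$
On the upper half of $E$ the same holds with $z_b:=\kappa\rot_\phi(i)+c_b+\rot_\psi(h(b))$.

Suppose that $|z_a-z_b|>2C_0+4\pi$. For large $m$, the levels at which the two halves of $L_m$ meet $\{y=0\}$ are then separated by a gap longer than $2\pi$. This gap contains an interval $[j\pi,(j+1)\pi]$. The common endpoints of the two halves lie on opposite sides of $\{y=0\}$. One half crosses this plane only below the interval, and the other only above it. The winding number in Lemma \ref{parity} is therefore $\pm1$, a contradiction. Hence $|z_a-z_b|\le2C_0+4\pi$.

\medskip
{\it Step 3: conclusion.} By (\ref{rot}), $z_a$ differs by at most $2\pi$ from
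$$(\kappa-1)\rot_\phi(-i)+c_a-\rot_h(a)+\rot_k(-i),$$
and similarly for $z_b$. With (\ref{rotk}) and Step 2 we obtain
$$\Bigl|(\kappa-1)\bigl(\rot_\phi(-i)-\rot_\phi(i)\bigr)+(c_a-\rot_h(a))-(c_b-\rot_h(b))\Bigr|\le2C_0+12\pi .$$
Precomposing $\phi$ with powers of a Dehn twist along a small circle around $i$ changes $\rot_\phi(-i)-\rot_\phi(i)$ by any multiple of $2\pi$. Since $\phi$ was arbitrary, $\kappa=1$, and the stated inequality follows.
\end{proof}

\subsection{The boundary map of a contact quasi-isometry}

\begin{proposition}\label{necessary}
Let $\Phi=(Z,W):G_\gamma\to G_{\gamma'}$ be a contact quasi-isometry. Then $\gamma=\gamma'$, and the boundary map $h$ preserves orientation, fixes $\infty$ and is $\gamma$-balanced.
\end{proposition}

\begin{proof}
The map $\Phi$ multiplies $\alpha_0\wedge d\alpha_0$ by a positive function, and together with $h$ it forms a homeomorphism of the closed ball. Hence $h$ preserves orientation. At a nondegenerate point $a$ with $h(a)\neq\infty$, we have
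$$h(w+r)-h(w)=r\,\partial_xh(a)+o(r+|w-a|).$$
By Lemma \ref{centre}, conditions (O1) and (O2) hold at $a$ with
\begin{equation}\label{offset}
\kappa=\frac{\gamma}{\gamma'},\qquad c_a=\frac1{\gamma'}\log|\partial_xh(a)|,
\end{equation}
and with a constant $C_0$ independent of $a$.

Suppose that $h(\infty)\neq\infty$. Composing with translations in $w$, we may assume that $h$ exchanges $0$ and $\infty$. It then lifts to an orientation-preserving homeomorphism $\tilde h$ of $\C$ with
$$e^{\tilde h(\zeta)}=h(e^\zeta),\qquad \tilde h(\zeta+2\pi i)=\tilde h(\zeta)-2\pi i .$$
We lift $\Phi$ as well, by means of the contact covering
$$\mathcal E:M\to\R\times(\C\setminus\{0\}),\qquad \mathcal E(z,\zeta)=(z+\Im\zeta,\,e^\zeta).$$
Choose a continuous $\beta$ such that $|W(\mathcal E(z,\zeta))/h(e^\zeta)-1|<1/2$ for $z<\beta(\zeta)$. On this set, using the principal logarithm, define
$$\tilde W=\tilde h(\zeta)+\log\frac{W\circ\mathcal E}{h(e^\zeta)},\qquad \tilde Z=Z\circ\mathcal E-\Im\tilde W .$$
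The map $\tilde\Phi=(\tilde Z,\tilde W)$ is continuous and satisfies $\mathcal E\circ\tilde\Phi=\Phi\circ\mathcal E$, so it is a local contactomorphism. Two points with the same image lie in one fiber of $\mathcal E$. Their $\zeta$-coordinates differ by some $2\pi in$, and the values of $\tilde W$ differ by $-2\pi in$, so $n=0$. Thus $\tilde\Phi$ is a contact extension of $\tilde h$.

Let $e^a$ be a nondegenerate point of $h$ and put $a_n=a+2\pi in$. For $\tilde\Phi$, with the same $\kappa$ and $C_0$, the point $a_n$ has offset
$$c_{e^a}+\kappa\Im a_n-\Im\tilde h(a_n)=\mathrm{const}+2\pi n(\kappa+1).$$
On the other hand, $Q_{\tilde h}(\zeta+2\pi i,\zeta'+2\pi i)-Q_{\tilde h}(\zeta,\zeta')$ is constant. This constant is zero, because $Q_{\tilde h}(\zeta,\zeta+2\pi i)$ is a continuous logarithm of $-1$. Hence $\rot_{\tilde h}(a_n)$ does not depend on $n$. For large $n$ this contradicts Proposition \ref{levels}.

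Therefore $h(\infty)=\infty$, and $\Phi$ restricts to a contact extension of $h$. By Proposition \ref{levels} and (\ref{offset}), we have $\gamma=\gamma'$, and $\log|\partial_xh|-\gamma\rot_h$ is bounded on the set of nondegenerate points. By Lemma \ref{infinitesimal}, $h$ is $\gamma$-balanced.
\end{proof}

\section{Contact quasi-isometries and the classification of regular groups}

We now show that there are no further obstructions. The plan is to smooth the boundary map at the scale attached to each level, lift the smoothed maps to the group, and interpolate between the lifts.

\subsection{Interpolation between levels}

Let $h_s$, $s\in\R$, be a smooth family of diffeomorphisms of $\R^2$, and let
$$H_s(z,w)=(Z_s(z,w),h_s(w))$$
be a smooth family of contact embeddings of $\{z<s+1\}$ into $G(\theta)$. Given $\Lambda\geq4$, we let $s_0$ range over $\Lambda\Z$ and write $s_1=s_0+\Lambda$. For $s\in[s_0,s_1]$, let $u_s$ be the planar vector field generating the isotopy $h_{s_1}^{-1}\circ h_s$.

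\begin{lemma}\label{gluing}
Assume that the following hold, with constants independent of $s_0$ and $s$:
\begin{itemize}
\item[(i)] there is $R>0$ such that, for $s\in[s_0,s_1]$,
$$H_s(\{|z-s_0|<1\})\subset H_{s_1}(\{s_0-R\le z\le s_1-2\});$$
\item[(ii)] the fields $\rho_{-s_0}\circ u_s\circ\rho_{s_0}$ are bounded in $C^2(\R^2)$;
\item[(iii)] for every $R'>0$, the differential $dH_s$ and its inverse are bounded on $\{s-R'\le z\le s\}$ in the left-invariant Riemannian metric.
\end{itemize}
Then there is a bi-Lipschitz contactomorphism of $G(\theta)$ that agrees with $H_s$ on $\{z=s\}$ for every $s\in\Lambda\Z$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty((-\infty,\Lambda-1))$ equal to $1$ near $[-R,\Lambda-2]$. Let $Y_s$ be the contact vector field with Hamiltonian
$$\alpha(Y_s)=\chi(z-s_0)\,\alpha(u_s).$$
Left translation by $(-s_0,0)$ preserves $\alpha$ and the metric. By (ii), it turns this Hamiltonian into a function that is bounded in $C^2$ and supported in a fixed slab. On that slab the metric is comparable to the Euclidean one, and the translated field is bounded in $C^1$. Hence the flow $\Psi_s$ of $Y_s$, with $\Psi_{s_1}=\mathrm{id}$, exists for $s\in[s_0,s_1]$, and $d\Psi_s^{\pm1}$ are uniformly bounded. The flow is the identity outside a slab $\{s_0-R'\le z\le s_1-1\}$.

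By (i), the maps $H_{s_1}^{-1}\circ H_s$ are contact embeddings of $U=\{|z-s_0|<1\}$ into the region where $\chi(z-s_0)=1$. They cover $h_{s_1}^{-1}\circ h_s$ and $\alpha(\partial_z)=0$, so the Hamiltonian of this family is $\alpha(u_s)$. A contact field is determined by its Hamiltonian, and therefore $\Psi_s=H_{s_1}^{-1}\circ H_s$ on $U$.

It follows that $H_{s_1}\circ\Psi_{s_0}$ equals $H_{s_0}$ near $\{z=s_0\}$ and $H_{s_1}$ near $\{z=s_1\}$. Its restrictions to the slabs $\{s_0\le z\le s_1\}$ thus fit together into a local contactomorphism $\Phi$ of $G(\theta)$. By (iii), $d\Phi$ and its inverse are bounded. The pulled-back metric is then complete, so $\Phi$ is a covering and hence a diffeomorphism. The same bounds, restricted to $\Delta$, show that $\Phi$ is bi-Lipschitz for the sub-Riemannian distance.
\end{proof}

\subsection{Saddles and nodes}

\begin{proposition}\label{real}
In types (S), (N) and (J), let $h$ be an orientation-preserving map of the form given in Theorem \ref{known}. Then $(z,w)\mapsto(z,h(w))$ is at bounded distance from a bi-Lipschitz contactomorphism.
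\end{proposition}

\begin{proof}
After composing with the isometry $(z,w)\mapsto(z,-w)$ if necessary, the two components of $h$ increase in $x$ and in $y$, respectively. Take a smooth compactly supported probability density $\chi$ on $\R^2$ and a number $s_*$ to be fixed below, and put
$$h_s(w)=\int h(w+\rho_{s+s_*}v)\,\chi(v)\,dv .$$
Then $Dh_s=\left(\begin{smallmatrix}A&B\\0&D\end{smallmatrix}\right)$, with $A$ and $D$ between two positive constants, so $h_s$ is a diffeomorphism. The map $H_s=(Z_s,h_s)$ preserves $\Delta$ when $Dh_s\,\rho_z\eta$ is parallel to $\rho_{Z_s}\eta$. Accordingly, we define
$$Z_s=z+\frac1{\nu-1}\log\frac{D}{A+Be^{(\nu-1)z}}\quad\mbox{in types (S) and (N)},\qquad Z_s=z+\frac Bc\quad\mbox{in type (J)}.$$
In type (S) we have $B=0$. In type (J), $A=D=c$ and $B$ is bounded. In type (N), the H\"older condition gives $|B|\le Ce^{(1-\nu)(s+s_*)}$, and we fix $s_*$ so large that $|B|e^{(\nu-1)z}\le A/2$ for $z<s+1$. In all cases there is $C_1$ such that
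$$|Z_s-z|\le C_1,\qquad \tfrac12\le\partial_zZ_s\le2\qquad\mbox{for }z<s+1 .$$
Thus $H_s$ is a contact embedding. By the intermediate value theorem on vertical lines, hypothesis (i) of Lemma \ref{gluing} holds with $\Lambda=2C_1+4$ and $R=2C_1+1$.

To check (ii) and (iii) over a point $a$ near a level $\sigma$, translate $(\sigma,a)$ in the source and $(\sigma,h(a))$ in the target to the identity. This replaces $s$ by $s-\sigma$, and $h$ by
$$\zeta\mapsto\rho_{-\sigma}\bigl(h(a+\rho_\sigma\zeta)-h(a)\bigr).$$
These maps fix $0$ and satisfy the conditions of Theorem \ref{known} with the same constants as $h$. All derivatives of their smoothings are therefore uniformly bounded on compact sets of $(s,\zeta)$. The same holds for the inverses of the smoothings, by the triangular form and the bounds on $A$ and $D$. This gives (ii) and (iii).

Finally, $H_s(s,w)$ is at bounded distance from $(s,h(w))$. The map given by Lemma \ref{gluing} and the map $(z,h(w))$ are thus quasi-isometries at bounded distance on the $\Lambda$-dense set $\{z\in\Lambda\Z\}$, and hence everywhere.
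\end{proof}

\subsection{Foci}

The convolution of a quasiconformal map with a bump function need not be injective. We smooth instead the velocity field of a quasiconformal isotopy, in the spirit of \cite{Re}. For $a\in\C$ and $r>0$, write
$$h^{a,r}(\zeta)=\frac{h(a+r\zeta)-h(a)}{h(a+r)-h(a)} .$$

\begin{lemma}\label{smoothing}
To every orientation-preserving $K$-quasiconformal homeomorphism $h$ of $\C$ one can assign a smooth family of orientation-preserving diffeomorphisms $S_rh$, $r>0$, such that:
\begin{itemize}
\item[(a)] $S_{\lambda r}h\,(a+r\zeta)=h(a)+(h(a+r)-h(a))\,S_\lambda h^{a,r}(\zeta)$ for all $\lambda>0$;
\item[(b)] if $h$ fixes $0$ and $1$, the maps $(r,w)\mapsto(S_rh)^{\pm1}(w)$ and each of their derivatives are bounded on compact sets, uniformly in $h$ for fixed $K$;
\item[(c)] $|\rot_{S_rh}(a)-\Im Q_h(a,a+r)|\le C(K)$, for branches depending continuously on $r$.
\end{itemize}
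\end{lemma}

\begin{proof}
Let $\mu$ be the Beltrami coefficient of $h$. Join the identity to $h$ by maps $f_t$ with coefficient $t\mu$, such that $f_t(0)$ and $f_t(1)$ are smooth in $t\in[0,1]$. For $v\in\C$ and $\delta>0$ consider the affine maps
$$A(\zeta)=f_t(v)+\zeta\,\bigl(f_t(v+\delta)-f_t(v)\bigr).$$
Fix a smooth $\chi\geq0$ on $\R$ that is positive exactly on $(-1,1)$, and average the velocity fields of these maps:
$$V_{t,r}(w)=\frac{\iint m\cdot(\partial_tA)(A^{-1}w)\,dv\,d\delta}{\iint m\,dv\,d\delta},\qquad m=\chi\bigl(|A^{-1}w|^2\bigr)\,\chi\bigl(\log(\delta/r)\bigr).$$
By (Q1), $|v-f_t^{-1}(w)|\le Cr$ on the support of $m$. Moreover, $m$ is bounded below by a positive constant when $r\le\delta\le2r$ and $|v-f_t^{-1}(w)|\le r/C$.

Suppose first that every $f_t$ fixes $0$ and $1$. By (Q1) and (Q3), $V$ is continuous in $t$ and smooth in $(r,w)$, with bounds on compact sets that are uniform in $h$. For $r$ in a compact set, (Q1) gives $|f_t(v)|+|f_t(v+\delta)|\le C(1+|w|)$ on the support of $m$. Hence, by (Q3),
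$$|V_{t,r}(w)|\le C(1+|w|)\log(2+|w|).$$
So the flow $g_{t,r}$ of $V_{t,r}$, with $g_{0,r}=\mathrm{id}$, exists for $0\le t\le1$. It consists of diffeomorphisms satisfying the bounds in (b).

The construction has two symmetries. If $T_t$ is a smooth path of complex affine maps with $T_0=\mathrm{id}$, replacing $f_t$ by $T_t\circ f_t$ replaces $A$ by $T_t\circ A$, and therefore $g_{t,r}$ by $T_t\circ g_{t,r}$. If $T(\zeta)=a+r\zeta$, the flow of parameter $\lambda$ attached to $T^{-1}\circ f_t\circ T$ is $T^{-1}\circ g_{t,\lambda r}\circ T$. By the first symmetry, the flow exists for every path $f_t$, and $S_rh:=g_{1,r}$ depends only on $h$. This gives (b), and the two symmetries together give (a).

For (c), choose all branches continuous in $t$ and zero at $t=0$. Both symmetries leave $\rot_{g_{t,r}}(a)-\Im Q_{f_t}(a,a+r)$ unchanged. We may thus assume that $a=0$, $r=1$ and every $f_t$ fixes $0$ and $1$. The second term then vanishes. The $t$-derivative of the first is bounded by $|DV_{t,1}|$ along the trajectory of $0$.
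\end{proof}

\begin{proposition}\label{focus}
Every $\gamma$-balanced quasiconformal homeomorphism $h$ of $\C$ is the boundary map of a bi-Lipschitz contactomorphism of $G_\gamma$.
\end{proposition}

\begin{proof}
Let $h$ be $K$-quasiconformal. Put $h_s=S_{e^{\gamma s}}h$, $H_s=\hat h_s$ and
$$\ell(s,a)=\frac1\gamma\log|h(a+e^{\gamma s})-h(a)|=s+\frac1\gamma\Re Q_h(a,a+e^{\gamma s}).$$
Since $h$ is $\gamma$-balanced, (\ref{rot}) and Lemma \ref{smoothing}(c) give
\begin{equation}\label{Zs}
Z_s(z,a)=z-s+\ell(s,a)+O(1).
\end{equation}
In this proof $O(1)$ denotes terms bounded independently of all the variables and of $\Lambda$.

We verify hypothesis (i) of Lemma \ref{gluing}. Let $|z-s_0|<1$ and $s\in[s_0,s_1]$, and write $H_s(z,a)=H_{s_1}(z',a')$. By Lemma \ref{smoothing}(a), (b) and by (Q1), we have $|h^{-1}(h_s(a))-a|\le Ce^{\gamma s}$. The same holds for $s_1$ and $a'$, and $h_s(a)=h_{s_1}(a')$. Therefore $|a-a'|\le2Ce^{\gamma s_1}$, and (Q1) gives $\ell(s_1,a')=\ell(s_1,a)+O(1)$. From (\ref{Zs}),
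$$z'-s_1=-(s-s_0)-\bigl(\ell(s_1,a)-\ell(s,a)\bigr)+O(1).$$
Again by (Q1), $\ell(s_1,a)-\ell(s,a)$ lies between $(s_1-s)/K$ and $K(s_1-s)$, up to $O(1)$. Hence
$$-K\Lambda+O(1)\le z'-s_1\le-\Lambda/K+O(1),$$
and (i) holds once $\Lambda$ is large. We fix such a $\Lambda$.

The map $\rho_{s_0}$ is a rotation followed by the dilation by $e^{\gamma s_0}$. So (ii) follows from Lemma \ref{smoothing}(a), (b), applied with $r=e^{\gamma s_0}$ at each point $a$.

For (iii), let $r=e^{\gamma s}$. Use the planar coordinates $(w-a)/r$ in the source and $(w-h(a))/(h(a+r)-h(a))$ in the target. In these coordinates $H_s$ is the prolongation of $S_1h^{a,r}$ followed by a translation in $z$. Its Euclidean differential over the origin is thus bounded, with bounded inverse. For $|z-s|\le R'$, the left-invariant metric is comparable to the Euclidean metric of these coordinates at $(z,a)$, and by (\ref{Zs}) also at $H_s(z,a)$. This proves (iii).

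Lemma \ref{gluing} now gives a bi-Lipschitz contactomorphism. Its boundary map is $h$, because $H_s(s,a)=(\ell(s,a)+O(1),h_s(a))$ tends to $(-\infty,h(a))$ as $s\to-\infty$.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{realization}
Let $F$ be a quasi-isometry of a regular group $G(\theta)$, with boundary map $h$. Then $F$ is at bounded distance from a contactomorphism if and only if:
\begin{itemize}
\item[(a)] in types (S), (N) and (J), $h$ preserves orientation;
\item[(b)] for $G(\theta)=G_\gamma$, $h$ preserves orientation, fixes $\infty$ and is $\gamma$-balanced.
\end{itemize}
When this holds, the contactomorphism can be chosen bi-Lipschitz.
\end{theorem}

\begin{proof}
Item (b) is the combination of Propositions \ref{necessary} and \ref{focus}, and sufficiency in (a) is Proposition \ref{real}. For necessity in (a), we may take $F(z,w)=(z,h(w))$. A contactomorphism $\Phi$ at bounded distance from $F$ has the form $\Phi(g)=F(g)\,c(g)$, with $c$ continuous and bounded. Scaling the coordinates of $c$ to zero gives a proper homotopy from $\Phi$ to $F$. Since $\Phi$ preserves the orientation given by $\alpha\wedge d\alpha$, the map $F$ has degree one, and $h$ preserves orientation.
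\end{proof}

\begin{remark}
An isometry of hyperbolic space is at bounded distance from a contactomorphism of $G_\gamma$ exactly when its boundary map is complex affine. For nonlinear examples, take the quasiconformal maps $h(w)=w|w|^\tau$ with $\Re\tau>-1$. The function $Q_h$ is bounded on $\{\max(|a|,|b|)=1\}$, and $Q_h(ta,tb)=Q_h(a,b)+\tau\log t$ for $t>0$. Hence $h$ extends if and only if $\tau$ is a real multiple of the eigenvalue $\gamma+i$ of the focus.
\end{remark}

\begin{theorem}\label{classification}
For regular groups $G(\theta)$ and $G(\theta')$ with left-invariant contact sub-Riemannian structures, the following are equivalent:
\begin{enumerate}
\item the groups are isomorphic;
\item there is a bi-Lipschitz diffeomorphism between them;
\item there is a quasiconformal diffeomorphism between them;
\item there is a contact quasi-isometry between them;
\item $(\tr\theta)^2/\det\theta=(\tr\theta')^2/\det\theta'$.
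\end{enumerate}
\end{theorem}

\begin{proof}
An isomorphism can be chosen to match the distributions \cite[Lemma 2.3]{DQGN}, and it is then bi-Lipschitz. So 1 implies 2, which implies 3, which implies 4 by Lemma \ref{qcqi}. Assume 4. By Theorem \ref{known}, the two groups have the same normal form or both have type (F). In the latter case the normal forms agree by Proposition \ref{necessary}. This gives 5. Finally, the number in 5 determines the normal form, so 5 implies 1.
\end{proof}

Each $G_\gamma$ is quasi-isometric to the universal cover of every closed hyperbolic $3$-manifold. The fixed point at infinity rules out a contact version of this fact.

\begin{corollary}
There is no contact quasi-isometry from $G_\gamma$ onto the universal cover of a closed contact $3$-manifold, endowed with a lifted Riemannian metric.
\end{corollary}

\begin{proof}
Otherwise the fundamental group would be Gromov hyperbolic, with boundary the $2$-sphere, and it would act on $G_\gamma$ by contact quasi-isometries. By Proposition \ref{necessary} it would fix a point of its boundary. This is impossible for a nonelementary hyperbolic group \cite{DK}.
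\end{proof}

\section{Conclusion and future work}

The contact structure of a regular group restricts its orientation-preserving quasi-isometries precisely when the pendulum (\ref{pendulum}) has a focus, that is, when $(\tr\theta)^2<4\det\theta$. In that case it singles out a point of the sphere at infinity, and it determines the ratio between the real and imaginary parts of the eigenvalues of $\theta$. Quasi-isometries alone detect neither.

Two questions are not addressed here. The first concerns bi-Lipschitz homeomorphisms that are not smooth. Proposition \ref{levels} does not apply to them, since the image of a standard unknot is then only a rectifiable horizontal curve and need not have a generating family. The second concerns the universal cover of $SL(2,\R)$, which carries an elliptic and a hyperbolic left-invariant contact distribution \cite{AB}. One may ask whether a contact quasi-isometry can take one to the other.

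\end{document}
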